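# Convexity Does Not Speed Up Cutting Planes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisection search, and its multivariate counterpart the cutting-plane method, use only the direction of a subgradient. For a convex function, the value and the length of the subgradient carry further information, which is known to be useful in one dimension.

We prove that in high dimension this information is worth nothing at leading order. There is a constant $c$ such that, for $\varepsilon\le d^{-1/2-\alpha}$ with any fixed $\alpha>0$, deterministic minimization of a 1-Lipschitz convex function over the unit ball of $\mathbb R^d$ to accuracy $\varepsilon$ has worst-case query complexity
$$(c+o(1))\,d\log_2\frac1{\varepsilon\sqrt d}\qquad(d\to\infty).$$
The lower bound holds even if each query reveals the function on a neighbourhood of the query point. The upper bound holds for quasiconvex functions, and its queries depend on directions only.

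The constant is determined by the best volume reduction that can be sustained when a convex body is cut repeatedly. We show that $1.02<c<1.512$. In particular, no method attains bisection's rate of one bit per query in high dimension.

## 1 Introduction

How much easier is it to minimize a convex function than a quasiconvex one?

Orseau and Hutter (2023) study this question on the line; see also den Boef and den Hertog (2007). Their $\Delta$-Bisection algorithm uses values and slopes to confine the minimum to an *optimality region*. The width of this region at least halves with each query, and in their experiments the algorithm is often more than twice as fast as bisection.

In dimension $d$, the role of bisection is played by the center-of-gravity method (Levin, 1965; Newman, 1965), which needs at most about $1.512\,d\log_2(1/\varepsilon)$ queries. At high accuracy, Nemirovski and Yudin (1983) prove a lower bound of the same order, so convexity can save at most a constant factor. Their bounds do not say whether it does. The usual lower-bound construction flattens the function each time it shrinks the search region, and on the cube it gives the constant $1/3$ (see also Braun et al., 2017). This leaves room for a substantial speed-up in every dimension.

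The exact complexity is known when the dimension exceeds the number of queries (Drori and Teboulle, 2016). In the cutting-plane regime, we know of no earlier proof that a leading constant even exists.

We show that it exists, and that it is the same for convex and quasiconvex functions (Theorem 2). The main step turns a nearly optimal adversary against cutting planes into a convex function, with a vanishing loss of rate. The adversary plays many small games, each in a fresh subspace. The subspaces are chosen so that earlier queries are almost invisible in them. The slopes of the function can then be restored after each small game instead of decaying.

Several ingredients have precedents. Nearly orthogonal directions with decreasing offsets are standard in lower bounds for parallel optimization (Nemirovski, 1994). Bubeck et al. (2019) use a "wall" to mask distant queries. Lemma 4 adapts the discrepancy walk of Levy, Ramadas and Rothvoss (2017).

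We characterize the constant and bound it, but we do not determine its numerical value. All algorithms in this paper are deterministic, and only queries are counted.

## 2 Notation and Background

We write $\log$ for the logarithm in base 2, $|\cdot|$ for the Euclidean norm, and $B_k$ for the unit ball of $\mathbb R^k$. A *box* is a rectangular box in any orientation. For a point $x$ and a unit vector $a$, the corresponding *cut* is
$$H(x,a)=\{z:\langle a,z-x\rangle\le0\}.$$

An algorithm must return $x\in B_d$ with $f(x)\le\min_{B_d}f+\varepsilon$. We consider its optimal worst-case number of queries in two settings.

- $N^{\rm cut}(d,\varepsilon)$: the function is 1-Lipschitz and quasiconvex on $B_d$. A query at $x$ returns $f(x)$ and a cut $H(x,a)$ containing $\{z\in B_d:f(z)<f(x)\}$.
- $N^{\rm cvx}(d,\varepsilon)$: the function is 1-Lipschitz and convex on $\mathbb R^d$. A query at $x\in\mathbb R^d$ returns the germ of $f$ at $x$, that is, $f$ on an arbitrarily small neighbourhood.

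A subgradient provides a cut. Hence $N^{\rm cvx}\le N^{\rm cut}$, and the complexity for the usual value-and-subgradient oracle lies between the two.

We use three classical facts.

- **John (1948).** Every convex body $K\subset\mathbb R^k$ contains an ellipsoid whose $k$-fold dilate about its center contains $K$. Consequently, $K$ contains a box whose $k^{3/2}$-fold dilate contains $K$.
- **Grünbaum (1960).** A cut through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume.
- **Concentration on the sphere (see Ball, 1997).** If $g$ is uniform on the unit sphere of an $n$-dimensional subspace and $|u|\le1$, then $\Pr(|\langle g,u\rangle|>t)\le2e^{-nt^2/2}$.

## 3 Complexity of multivariate convex minimization

We first define the constant through a game and develop two tools. We then prove the upper bound, which uses only cuts, and the lower bound, which allows all local information.

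### 3.1 The cutting game

The game starts from a compact convex set $K\subset\mathbb R^k$. In each round, a player picks $x\in\mathbb R^k$, an adversary picks a unit vector $a$, and the current set is intersected with $H(x,a)$. The volume left after $n$ rounds of optimal play is
$$v_0(K)=\operatorname{vol}K,\qquad v_{n+1}(K)=\inf_x\sup_a v_n(K\cap H(x,a)).$$

**Theorem 1 (Sustainable rate).** For each $k$ there is a number $\gamma_k$ such that, for all $K$ and $n\ge1$,
$$k^{-3k}\gamma_k^n\operatorname{vol}K\le v_n(K)\le k^{3k}\gamma_k^n\operatorname{vol}K.\tag{1}$$
Moreover, $\gamma=\sup_k\gamma_k$ satisfies $0.507<\gamma\le1-1/e$.

*Proof.* The functional $v_n$ is monotone under inclusion and scales like volume under invertible affine maps. Let $g_n\ge2^{-n}$ be its value on a cube of volume 1, and let $J=k^{3k/2}$. John's theorem gives
$$J^{-1}g_n\operatorname{vol}K\le v_n(K)\le Jg_n\operatorname{vol}K.$$
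Applying the recursion $n'$ more times yields $J^{-1}g_ng_{n'}\le g_{n+n'}\le Jg_ng_{n'}$. Thus $g_n/J$ is supermultiplicative and $Jg_n$ is submultiplicative. By Fekete's lemma, $\gamma_k=\lim g_n^{1/n}$ exists and $J^{-1}\gamma_k^n\le g_n\le J\gamma_k^n$. This proves (1). Playing the centroid gives $\gamma_k\le1-1/e$.

For the lower bound, start from a triangle of area 1. Some barycentric coordinate $\beta$ of the player's point is at least $1/3$, so the adversary can keep the trapezoid $4/9\le(1-\beta)^2\le1$.

If a set is split in two by a line, the adversary can always keep one whole part, by cutting parallel to that line. Four such halvings leave a trapezoid
$$u\le(1-\beta)^2\le u+5/144,\qquad u\ge4/9.$$
Its parallel sides are proportional to $\sqrt u$ and $\sqrt{u+5/144}$. A diagonal therefore splits it into two triangles, each with a fraction at least $8/(8+\sqrt{69})>0.49$ of its area.

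After six cuts the adversary thus keeps a triangle of area more than $0.017$. Repeating this strategy gives $\gamma_2\ge0.017^{1/6}>0.507$. ∎

Define
$$c=\frac1{\log(1/\gamma)},\qquad\text{so that}\qquad1.02<c<1.512.$$

**Theorem 2 (Convex and quasiconvex minimization have the same complexity).** Fix $\alpha>0$. As $d\to\infty$, uniformly over $0<\varepsilon\le d^{-1/2-\alpha}$, both $N^{\rm cvx}(d,\varepsilon)$ and $N^{\rm cut}(d,\varepsilon)$ equal
$$(c+o(1))\,d\log\frac1{\varepsilon\sqrt d}.$$

The upper bound is proved in Section 3.3 and the lower bound in Section 3.4. Throughout, $\delta\in(0,1/10)$ is fixed while the dimension grows, and is sent to zero afterwards.

### 3.2 Round regions and fresh subspaces

Say that the adversary *keeps radius $\rho$ for $n$ cuts in $\mathbb R^k$* if, starting from $B_k$, it can ensure that a ball of radius $\rho$ remains after $n$ rounds. A set of large volume may be very thin, but this costs nothing in the limit.

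**Lemma 3 (From volume to radius).** There are $k$, $n_1$ and $\rho_1\in(0,1)$ such that the adversary keeps radius $\rho_1$ for $n_1$ cuts in $\mathbb R^k$, and
$$n_1\ge(c-\delta)(k+1)\log(1/\rho_1).$$

*Proof.* Let $c'=c-\delta/2$, and choose $k_0$ with $\gamma_{k_0}>2^{-1/c'}$. By (1) and John's theorem, there is an $n$ such that, from any box in $\mathbb R^{k_0}$, the adversary can keep after $n$ cuts a box with exactly a fraction $\varphi=2^{-n/c'}$ of the volume.

In every direction, the new box has at least $\varphi/k_0$ times the width of the old one. To see this, let $A$ be the largest section of the old box orthogonal to that direction. The new volume is at most $A$ times the new width. The old volume is at least $A/k_0$ times the old width.

Choose $k$ with $c'(k-k_0)>(c-\delta)(k+1)$, and let $t>0$ be small. Start from a cube inscribed in $B_k$. While the current box has at least $k_0$ sides of length at least $t$, play the strategy above on the product of $k_0$ such sides, projecting the player's points onto their span.

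Each play multiplies the volume by $\varphi$, and all sides remain at least $\varphi t/k_0$. The process therefore stops. At that time the volume is at most $2^{k_0}t^{k-k_0}$, so the number of cuts made is at least
$$c'(k-k_0)\log(1/t)-C,$$
with $C$ independent of $t$ and of the player. The box contains a ball of radius $\rho_1=\varphi t/(2k_0)$. Taking $t$ small enough proves the claim. ∎

We will combine many small games by moving a center a little after each one. The player influences these moves and could try to steer the center across an old cut. The next lemma prevents this.

**Lemma 4 (Controlled drift).** Let $D$ be sufficiently large in terms of $\delta$, let $b\le D^{1/3}$, and let $m\le D/b$. Consider a process of $m$ steps. At step $i$:

1. We are given a subspace $Z_i\subseteq\mathbb R^D$ of dimension at least $2\delta D$, and a list $\mathcal U_i$ of at most $D^3$ unit vectors that extends the previous list.
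2. We choose a linear isometry $U_i:\mathbb R^b\to Z_i$.
3. An opponent chooses $v_i\in B_b$.

We can ensure that, for every list entry $u$,
$$|U_i^\top u|\le\sqrt{b/D}\,\log D\quad\text{whenever }u\in\mathcal U_i,\tag{2}$$
$$\sum_{i:\,u\in\mathcal U_i}\langle u,U_iv_i\rangle\le\frac{3\log D}{\sqrt b}.\tag{3}$$
Repeated vectors count as separate entries.

*Proof.* Let $\sigma_u$ be the current partial sum in (3), and set
$$\Phi=\sum_u e^{\sqrt b\,\sigma_u},\qquad\pi_u=e^{\sqrt b\,\sigma_u}/\Phi.$$
(If the list is empty, choose any isometry.) The matrix $\sum\pi_uuu^\top$ has trace 1, so fewer than $\delta D/2$ of its eigenvalues exceed $2/(\delta D)$. Let $Z'$ consist of the vectors of $Z_i$ orthogonal to the corresponding eigenvectors and to $\sum\pi_uu$. Then $\dim Z'\ge\delta D$.

Take a uniformly random isometry into $Z'$. By concentration, the probability that some column has inner product larger than $(\log D)/\sqrt D$ in absolute value with some entry is at most $2bD^3e^{-\delta\log^2D/2}<1$. Hence some isometry $U_i$ into $Z'$ satisfies (2).

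The numbers $t_u=\sqrt b\,\langle u,U_iv_i\rangle$ then satisfy
$$|t_u|\le1,\qquad\sum\pi_ut_u=0,\qquad\sum\pi_ut_u^2\le\frac{2b}{\delta D}.$$
Since $e^t\le1+t+t^2$ on $[-1,1]$, the step multiplies $\Phi$ by at most $1+2b/(\delta D)$. Each new entry adds 1 to $\Phi$. At the end, $\Phi\le D^3e^{2/\delta}$, which implies (3) for large $D$. ∎

### 3.3 Minimization with cuts only

Volume alone gives a bound with $\log(1/\varepsilon)$. To obtain $\log(1/(\varepsilon\sqrt d))$, we show that an adversary who survived longer could be reused to exceed the rate $\gamma$.

**Theorem 5 (Lifetime of a ball).** Fix $\alpha>0$. If $\rho\le k^{-1/2-\alpha}$ and the adversary keeps radius $\rho$ for $n$ cuts in $\mathbb R^k$, then, uniformly in $\rho$ as $k\to\infty$,
$$n\le(c+o(1))\,k\log\frac1{\rho\sqrt k}.$$

*Proof.* In any dimension and for any radius, (1) gives
$$n\le ck\log(k^3/\rho).\tag{4}$$
If $\rho\le k^{-1/2-1/\delta}$, the right-hand side is at most $(1+4\delta)ck\log(1/(\rho\sqrt k))$. Assume now that $\rho>k^{-1/2-1/\delta}$. Then (4) gives $n\le k^2$ for large $k$. Set
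$$D=k^3,\qquad m=\lfloor(1-2\delta)k^2\rfloor,\qquad q=\frac{\rho\sqrt k}{12\log D},\qquad r_\ell=\frac{q^\ell}D.$$

We describe an adversary in $\mathbb R^D$. It has $k$ *epochs* $\ell=0,\dots,k-1$, each made of $m$ *blocks* of $n$ cuts. It maintains a center, whose position at the start of epoch $\ell$ is $z_\ell$, with $z_0=0$.

Each epoch is one run of Lemma 4 with $b=k$. The list consists of the normals of all earlier epochs, of which there are at most $k^5$. The available subspace is the orthogonal complement of the earlier blocks of the current epoch.

In a block with isometry $U$, a point $x$ is passed to the given adversary as $U^\top(x-z_\ell)/r_\ell$. If the reply is $a$, we cut with normal $Ua$. At the end of the block, let $o\in B_k$ be the center of the surviving ball, and move our center by $r_\ell Uo$.

The blocks of an epoch are orthogonal, so $z_{\ell+1}$ lies at depth at least $\rho r_\ell$ inside every cut of epoch $\ell$. By (3), later epochs reduce this depth by at most
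$$\frac{3\log D}{\sqrt k}\cdot2r_{\ell+1}=\frac{\rho r_\ell}2.$$
The final center has norm at most $2m/D\le2/k$. Hence a ball of radius $\rho r_{k-1}/2$ in $B_D$ survives all $kmn$ cuts. Applying (4) in dimension $D$,
$$kmn\le cD\big(k\log(1/q)+O_\delta(\log k)\big).$$
Since $\log(1/q)=(1+o(1))\log(1/(\rho\sqrt k))$, we obtain
$$n\le\frac{c+o(1)}{1-2\delta}\,k\log\frac1{\rho\sqrt k}.$$
As $\delta$ is arbitrary, the result follows. ∎

*Proof of the upper bound in Theorem 2.* Take $k=d$ and $\rho=\varepsilon/2$, and let $n$ be the first integer above the bound of Theorem 5. The game has finite length, so by backward induction the player has a strategy that leaves no ball of radius $\rho$ after $n$ cuts.

Run this strategy against the oracle. For a point $x\notin B_d$, use the cut $H(x,x/|x|)$ without making a query.

If $x^*$ is a minimizer, then $f\le f(x^*)+\varepsilon$ on the ball $(1-\rho)x^*+\rho B_d$. If every queried value exceeded $f(x^*)+\varepsilon$, this ball would survive. Hence the best queried point is $\varepsilon$-optimal. ∎

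### 3.4 Minimization with all local information

The hard function is a maximum of convex *pieces*, created as the queries arrive. The *answer* at a query is the maximum, at that point, of the pieces created so far. Consistency requires that no later piece exceed it there.

#### 3.4.1 One block

We first turn a small cutting game into linear pieces. Their slopes decay very quickly, which is acceptable within a single block.

**Lemma 6 (Linear pieces from cuts).** Suppose that the adversary keeps radius $\rho$ for $n_0$ cuts in $\mathbb R^{b-1}$, and let $\lambda=\rho/8$. There is an online rule that replies to points $\zeta_1,\dots,\zeta_{n_0}\in\mathbb R^b$ with vectors $w_1,\dots,w_{n_0}$, and finally produces a unit vector $v$, such that
$$|w_j|\le\lambda^{j-1},\qquad\langle w_j,\zeta_j\rangle\ge\lambda^j|\zeta_j|,\qquad\langle w_j,v\rangle\le-\lambda^j.\tag{5}$$

*Proof.* Write $\zeta_j=(x,t)$ with $t\in\mathbb R$. Let a hat denote normalization, with $\hat0$ an arbitrary unit vector.

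If $|x|\ge t$, set $a_j=(\hat x,-1)/\sqrt2$. Otherwise, pass $x/t$ to the adversary, receive a normal $a$, and set $a_j=(a,-\langle a,x/t\rangle)/\sqrt2$. In both cases $|a_j|\le1$ and $\langle a_j,\zeta_j\rangle\ge0$.

At the end, let $o$ be the center of a surviving ball of radius $\rho$, and let $v$ be the normalization of $(o,1)$. We have $|o|\le1-\rho$, and $o$ lies at depth at least $\rho$ inside each cut. Therefore $\langle a_j,v\rangle\le-\rho/2$ for all $j$. The vectors
$$w_j=\lambda^{j-1}\big(a_j/2+\lambda\hat\zeta_j\big)$$
satisfy (5). ∎

#### 3.4.2 Restoring the slopes

Take $k,n_1,\rho_1$ from Lemma 3. Repeating that strategy $j_0=\lceil(\log d)^{1/3}\rceil$ times in nested balls, we can apply Lemma 6 with
$$b=k+1,\qquad\rho=\rho_1^{j_0},\qquad n_0=j_0n_1\ge(c-\delta)\,b\log(1/\rho).\tag{6}$$
Set
$$\theta=\lambda^{n_0},\qquad q=\frac\lambda{12\log d},\qquad m=\Big\lfloor\frac{(1-3\delta)d}b\Big\rfloor,\qquad s=d^{-1/3},\qquad\tau=\lceil d^{9/10}\rceil,$$
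$$R_\ell=q^\ell,\qquad r_\ell=\frac{R_\ell}{4\sqrt d},\qquad y_\ell=\frac{\theta r_\ell}8.$$
Here $b$ is constant, and
$$\log(1/\theta)=O\big((\log d)^{2/3}\big),\qquad\log(16/q)=(1+o(1))\log(1/\rho)=o(\log d).\tag{7}$$
In particular, $\theta=d^{-o(1)}$. From now on, $d$ is sufficiently large.

Algorithm 1 describes a *period* of $L\le\lceil\log d\rceil$ epochs. Block pieces play the small games, with their slopes restored at each new block. Wall pieces raise the answers at distant queries. Ball pieces make the answers grow in every direction, which will let us chain periods.

**Algorithm 1 (One period of the resisting oracle).** Pieces are functions of the variable `X`.

```
z = 0;  V = {0};  list = []
for l = 0, ..., L-1:                  # one run of Lemma 4, with D = d
  z_l = z
  create 4^(-l) * [ y_l (|X - z_l| / R_l - 1) ]               # ball
  for i = 0, ..., m-1:                # one run of Lemma 6
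    if ceil(sqrt(d)) divides i:  V = span(V, z)
    Z = orthogonal complement of: V,
          the ranges of the earlier isometries of this epoch,
          the queries of the previous tau blocks of this epoch
    U = isometry into Z chosen by Lemma 4 for the current list
    for j = 1, ..., n_0:
      receive a query x
      w_j = reply of Lemma 6 to U^T x
      u = normalized component of x orthogonal to V  (0 if x in V)
      create 4^(-l) * [ (2 - i/m) y_l + <U w_j, X> ]          # block
      create 4^(-l) * [ s <u, X> - y_l ]                      # wall
    z = z + r_l U v                   # v is given by Lemma 6
    append this block's nonzero u's and U w_j / |w_j| to the list
```

Lemma 4 applies, because the list has at most $2Lmn_0\le d^3$ entries and
$$\dim Z\ge3\delta d-L\sqrt d-\tau n_0\ge2\delta d.$$
All pieces are convex and 1-Lipschitz. Let $B'$ be the ball of radius $r_L$ around the final center, and set
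$$\kappa_L=\frac{4^{-L}\theta}{32\sqrt d}.$$

**Theorem 7 (One period).** For every sequence of $Lmn_0$ queries:

1. No piece created after a query exceeds the answer at that query.
2. The ball $B'$ lies in $B_d$, and every piece is at most $-\kappa_Lq^L$ on $B'$.
3. The answer at a query $x$ is at least $\kappa_L|x-x'|$ for every $x'\in B'$.

*Proof.* We call the expression in square brackets in Algorithm 1 the *bracket* of a piece.

The moves within an epoch are orthogonal. Hence, from epoch $\ell$ onwards, the center stays within $\sqrt m\sum_{\ell'\ge\ell}r_{\ell'}\le R_\ell/2$ of $z_\ell$. It follows that
$$|x'-z_\ell|\le3R_\ell/4\qquad\text{for }x'\in B'\text{ and }\ell<L.\tag{8}$$

*Part 1.* Let $x$ be query $j$ of block $i$ in epoch $\ell$. Let $h=\operatorname{dist}(x,V)$ at that time, and let $u$ be its wall direction. Let $Y$ be the largest of three brackets at $x$: those of its block piece, its wall piece and the current ball piece. The answer at $x$ is at least $4^{-\ell}Y$.

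The block bracket and (5) give the first inequality below. The other two then follow from the wall and ball brackets:
$$Y\ge(2-i/m)y_\ell\ge y_\ell,\qquad sh\le2Y,\qquad\frac{y_\ell}{R_\ell}\big(|x-z_\ell|+R_\ell\big)\le3Y.\tag{9}$$

The space $V$ only grows. Every later wall direction $u'$ therefore satisfies $\langle u',x\rangle\le h$. For the isometry $U'$ of any later block, (2) gives
$$|U'^\top x|=h\,|U'^\top u|\le2\sqrt b\,d^{-1/6}(\log d)\,Y\le d^{-1/10}Y.\tag{10}$$
We now go through the later pieces.

*Case 1: a wall piece of the same epoch.* Its bracket at $x$ is at most $sh-y_\ell\le Y$.

*Case 2: a block piece $j'>j$ of the same block.* By (5),
$$\langle w_{j'},U^\top x\rangle\le\lambda^j|U^\top x|\le\langle w_j,U^\top x\rangle,$$
so its bracket is at most $Y$.

*Case 3: a block piece of block $i'$ in the same epoch, with $i<i'\le i+\tau$.* Here $U'^\top x=0$, so its bracket is $(2-i'/m)y_\ell\le Y$.

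*Case 4: the same, with $i'>i+\tau$.* Since $2m\le d$,
$$(2-i'/m)y_\ell\le\Big(1-\frac\tau{2m}\Big)(2-i/m)y_\ell\le(1-d^{-1/10})Y.$$
Adding (10) shows that its bracket is at most $Y$.

*Case 5: a piece of a later epoch.* Its weight is at most $4^{-\ell-1}$, so it suffices to bound its bracket by $4Y$. A wall bracket is at most $sh\le2Y$. A block bracket is at most $2y_\ell+d^{-1/10}Y\le3Y$. A ball bracket is at most $3Y$ by (9), since its slope is again $y_\ell/R_\ell$ and its center is within $R_\ell/2$ of $z_\ell$.

*Part 2.* Let $x'\in B'$. By (8), $B'\subseteq B_d$, and the ball bracket of epoch $\ell$ is at most $-y_\ell/4$ at $x'$.

Consider a block of epoch $\ell$, and let $z'$ be the center just after its move. Then $z'$ is a point of the space $V$ used in that block, plus at most $\lceil\sqrt d\rceil$ orthogonal moves of this epoch. Consequently
$$\operatorname{dist}(z',V)\le2d^{1/4}r_\ell,\qquad U^\top z'=r_\ell v.$$

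For a wall direction $u$ of this block, apply (3) to the rest of epoch $\ell$ and to each later epoch, and add the radius $r_L$. This gives $\langle u,x'-z'\rangle\le6r_\ell\log d$. The wall bracket is thus at most
$$s\big(2d^{1/4}+6\log d\big)r_\ell-y_\ell\le-y_\ell/2,$$
because $d^{-1/12}=o(\theta)$.

The vector $Uw_j$ is orthogonal to the remaining moves of epoch $\ell$. Applying (3) to the later epochs only,
$$\langle Uw_j,x'-z'\rangle\le|w_j|\cdot6r_{\ell+1}\log d\le\lambda^jr_\ell/2.$$
By (5), the block bracket is at most
$$2y_\ell-\lambda^jr_\ell+\lambda^jr_\ell/2\le2y_\ell-\theta r_\ell/2=-2y_\ell.$$
Every piece of epoch $\ell$ is therefore at most $-4^{-\ell-1}y_\ell\le-4^{-L}y_L=-\kappa_Lq^L$.

*Part 3.* Combine the last inequality of (9) with (8), using $y_\ell/R_\ell=\theta/(32\sqrt d)$ and $4^{-\ell}/3\ge4^{-L}$. ∎

#### 3.4.3 Chaining periods

*Proof of the lower bound in Theorem 2.* Let $E$ be the largest integer such that
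$$\varepsilon_E:=\frac\theta{32\sqrt d}\Big(\frac q{16}\Big)^E>\varepsilon.$$
By (7) and $\varepsilon\le d^{-1/2-\alpha}$,
$$E=(1+o(1))\,\frac{\log(1/(\varepsilon\sqrt d))}{\log(1/\rho)}.\tag{11}$$
Put $L=\lceil\log d\rceil$ and write $E=PL+L'$ with $1\le L'\le L$. We run $P$ periods of $L$ epochs, followed by one period of $L'$ epochs.

Period $0$ is played in $B_d$. Period $p\ge1$ is played in the final ball of the previous period, which has radius $r_L^p$ and center $o_p$, say. With $o_0=0$, a query $x$ is passed to Algorithm 1 as $(x-o_p)/r_L^p$, and each piece $g$ is replaced by
$$x\longmapsto(\kappa_Lr_L)^p\,g\big((x-o_p)/r_L^p\big).$$
The pieces of period $p$ are thus $\kappa_L^p$-Lipschitz.

Let $\bar x$ be the center of the very last ball, which lies in all the earlier balls. We have
$$\kappa_Lq^L\ge\kappa_Lr_L=\frac\theta{128d}\Big(\frac q4\Big)^L\ge\Big(\frac q{16}\Big)^L.$$
Part 2 of Theorem 7 then shows that every piece at $\bar x$ is at most
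$$-(\kappa_Lr_L)^P\kappa_{L'}q^{L'}\le-\varepsilon_E.$$

By Part 3, all answers are nonnegative, and the answer at a query $x$ of period $p<P$ is at least $\kappa_L^{p+1}|x-\bar x|$. The pieces of later periods are $\kappa_L^{p+1}$-Lipschitz and negative at $\bar x$, so they do not exceed this answer. Together with Part 1, this gives consistency for all $T=Emn_0$ queries.

It remains to make the consistency strict. Choose $\eta>0$ with $\varepsilon_E-T\eta>\varepsilon$. Lower the pieces created at query $t$ by $t\eta$, counting a ball piece with the first query of its epoch. Let $F_t$ be the maximum of the lowered pieces created up to query $t$, and reply to that query with the germ of $F_t$.

Every later piece is now strictly below $F_t$ at query $t$. There are finitely many pieces, so the convex 1-Lipschitz function $F=F_T$ agrees with $F_t$ near that query. All replies are therefore correct for $F$.

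Suppose that an algorithm makes fewer than $T$ queries. Treat its output as one more query, and pad the sequence arbitrarily to length $T$. Then $F\ge-T\eta$ at the output, whereas $F(\bar x)\le-\varepsilon_E$. The error exceeds $\varepsilon$. Hence, by (6) and (11),
$$N^{\rm cvx}(d,\varepsilon)\ge Emn_0\ge(1-o(1))(1-3\delta)(c-\delta)\,d\log\frac1{\varepsilon\sqrt d}.$$
As $\delta$ is arbitrary, the proof is complete. ∎

**Remark 8 (Stopping criteria).** The lower bound concerns the true error. It therefore also applies to any method that stops on a certified gap, such as a multivariate version of the $y^*$-gap of Orseau and Hutter.

### 3.5 Other domains

At very high accuracy, the same constant governs the classical problem of bounded convex functions on an arbitrary convex body.

**Corollary 9 (Arbitrary convex bodies).** Suppose that $d\to\infty$ and $\log(1/\varepsilon)/\log d\to\infty$. Uniformly over convex bodies $K\subset\mathbb R^d$, minimizing convex functions $K\to[0,1]$ to accuracy $\varepsilon$, from values and subgradients at interior points, has complexity $(c+o(1))\,d\log(1/\varepsilon)$.

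*Proof.* For the upper bound, take $x^*$ with error at most $\varepsilon/2$. All points of $x^*+(\varepsilon/2)(K-x^*)$ are $\varepsilon$-optimal, and this set has relative volume $(\varepsilon/2)^d$. By (1), the player can force a smaller volume with $cd\log(1/\varepsilon)+O(d\log d)$ cuts. Points outside the interior of $K$ are answered with a cut containing $K$. As before, the best queried point is $\varepsilon$-optimal.

For the lower bound, use John's theorem to assume $B_d\subseteq K\subseteq dB_d$. The function $F$ above is at most $d+1$ on $K$, and its first ball piece shows that $F\ge-1$. Apply the construction with accuracy $(d+2)\varepsilon$, and use the function $(F+1)/(d+2)$. ∎

## 4 Conclusion

In high dimension, the worst-case complexity of convex minimization is governed by a game about cutting convex bodies. Values, gradient lengths and all other local information can save only a vanishing fraction of the queries. The constant-factor gains observed for $\Delta$-Bisection therefore have no worst-case counterpart as the dimension grows.

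The exact value of $\gamma$ remains open. Theorem 1 rules out the bisection value $1/2$, but it does not decide whether the center-of-gravity guarantee $1-1/e$ can be improved. By Corollary 9, any improvement of that leading constant for convex functions can also be achieved with cuts alone.

Our proof gives no useful estimate of the dimension at which the benefit of convexity fades. It also does not cover randomized algorithms. For methods that query only function values, near-quadratic lower bounds in $d$ are known (Kerger, 2026; Zhang et al., 2026), and our argument does not settle the analogous comparison.
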